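# The Minimax Number of Failures in Long-Term Safe Reinforcement Learning with Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is not told how to be safe must find out by failing. We determine how often it must fail in episodic reinforcement learning (RL) with a long-term chance constraint, binary safety feedback, unknown stochastic transitions, and no known safe policy. We assume bounded transition densities and a finite class of candidate safety certificates, one of which is valid. With $A$ actions, $K$ episodes and risk level $\delta$, the minimax number of failures beyond the permitted $\delta K$ is
$$\widetilde\Theta\big(\sqrt{\delta K\Gamma}+\Gamma\big),\qquad \Gamma=\exp\sqrt{2\ln A\cdot\ln\min\{1/\delta,K\}}.$$
Thus $K^{o(1)}$ failures suffice when $\delta=0$, and polylogarithmically many do not. We then determine the cost in reward. Up to factors $K^{o(1)}$, a learner can guarantee $F$ excess failures and regret $R$ if and only if $F\ge1+\sqrt{\delta K}$, $R\ge\sqrt K$ and $FR\ge K$. Our algorithm, CertVote, lets the certificates vote at every step and never estimates the dynamics.

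## 1 Introduction

Safe RL aims to learn rewarding behavior while rarely causing harm. This is hardest when the harm is delayed: an action can be harmless now and still lead to a state from which every action fails. The feedback is often a single bit, and it arrives only at the failure.

Wachi, Hashimoto and Hashimoto (2024) formulated this problem as reward maximization under a *long-term* constraint, which requires the rest of the episode to be safe with probability at least $1-\delta$. Their method stays near a known conservative policy. It has no guarantee on reward, which they name as a direction for future work.

Existing results leave two questions open (see Table 1). First, how many failures are needed if no safe policy is known and the dynamics have no parametric form? Bounds of order $\sqrt K$ say little here, because the entire budget $\delta K$ of a safety-critical system may be far below $\sqrt K$. Second, how much reward must be given up to keep failures rare?

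| | Transition | Safe behavior assumed | Safety | Reward |
|---|---|---|---|---|
| Bennett et al. (2023) | Learnable class | Known in every state, plus an offline labeling oracle | No unsafe step | PAC |
| Wachi et al. (2024) | Bounded displacement | Known conservative policy | Per episode | None |
| Kitamura et al. (2025) | Linear | Known strictly safe policy | Per episode | $\sqrt K$ regret |
| Wei et al. (2024) | Linear | Exists in every state | $\sqrt K$ violation | $\sqrt K$ regret |
| CertVote | Bounded density | An unknown valid certificate | $K^{o(1)}F$ excess failures | $K^{1+o(1)}/F$ regret |

*Table 1: Settings and guarantees. The safety criteria differ between rows. In the last row, $F$ is any number between $\max\{1,\sqrt{\delta K}\}$ and $\sqrt K$.*

**Contributions.** We answer both questions with matching upper and lower bounds. Theorems 1 and 3 give the minimax number of failures for every $\delta\le1/2$, including the constant in the exponent of $\Gamma$. Theorems 2 and 4 give the trade-off between failures and regret. The upper bounds need no simulator, no Bellman completeness, and no model of the safety function. We also show that if bounded density is weakened to coverability, then $\Omega(\sqrt K)$ failures are unavoidable even for $\delta=0$.

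## 2 Related Work

**Safe RL.** Safety in every episode is possible when safe behavior is known in advance (Amani et al. 2021; Bura et al. 2022; Shi et al. 2023; Bennett et al. 2023; Kitamura et al. 2025). Without that knowledge, violation bounds of order $\sqrt K$ are known for tabular and linear models (Xiong et al. 2023; Wei et al. 2024; Yu et al. 2026). Castellano et al. (2023) detect unsafe actions from binary damage signals in finite problems. Our bounds do not depend on the number of states, and they improve as failures become rare.

**Long-term safety.** Barrier functions certify future safety (Ames et al. 2019). We use their supermartingale form (Prajna et al. 2007). Luo and Ma (2021) learn barriers using a calibrated dynamics model, and Cao et al. (2026) monitor a given barrier with a sequential test. Our learner must act while it does not know which of exponentially many barriers is valid.

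**Small losses and coverage.** Bounds that scale with the optimal loss are known for contextual bandits (Allen-Zhu et al. 2018; Foster and Krishnamurthy 2021). The closest result to Theorem 1 is that of Wang et al. (2023), who obtain such bounds for RL under distributional Bellman completeness and an eluder-type condition. We assume neither.

Our density condition is called pushforward coverability. It has been combined with realizability for batch data (Xie and Jiang 2021) and with resets (Mhammedi et al. 2024). Those guarantees have additive accuracy and do not capture rare failures. Li (2026) finds an $\exp\Theta(\sqrt T)$ dependence on the horizon $T$ for policy learning with resets under a related condition.

**Borrowed ideas.** We use halving (Littlestone 1988), the scoring of experts only when they are consulted (Freund et al. 1997), ascending prices (Bertsekas 1988), and virtual queues (Neely 2010). Theorem 4 adapts the apple-tasting argument of Helmbold et al. (2000).

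## 3 Problem Statement

An agent plays $K\ge2$ episodes of length $T$ from a fixed state $s_1$, with $A\ge2$ actions. The state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_T$ is measurable and layered by time.

After action $a_t$ in state $s_t$, the agent observes a reward $r_t\in[0,1]$, a safety bit $g_t$, and the next state. Their joint law depends only on $(s_t,a_t)$ and is unknown. If $g_t=0$, the episode *fails*: the agent enters an absorbing failed state, where $r=0$ and $g=1$. Let $f_k\in\{0,1\}$ indicate that episode $k$ fails.

The agent has a finite class $\mathcal H$ of *certificates* $h=(\pi_h,U_h,V_h)$. Here $\pi_h$ is a deterministic policy, $U_h(s)\in[0,1]$ is a claimed risk, and $V_h(s)\in[0,T-t+1]$ is a claimed value at $s\in\mathcal S_t$. Both claims are zero at failed states and after step $T$. A certificate is *valid* if, for every $s$ and for $a=\pi_h(s)$,
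$$\mathbb E[1-g+U_h(s')\mid s,a]\le U_h(s),\qquad \mathbb E[r+V_h(s')\mid s,a]\ge V_h(s).\tag{1}$$
A valid certificate proves that $\pi_h$ is safe for the whole episode with probability at least $1-U_h(s_1)$. It may claim $U_h=1$ at any dead end.

**Goal.** Let $V^\star$ be the largest value of $\mathbb E V_h(s_1)$ over distributions on valid certificates with $\mathbb E U_h(s_1)\le\delta$. Define
$$\mathrm{Fail}=\sum_{k=1}^K f_k,\qquad \mathrm{Reg}=KV^\star-\sum_{k=1}^K\sum_{t=1}^T r_{k,t}.$$
We want both $\mathrm{Fail}-\delta K$ and $\mathrm{Reg}$ to be small. We count failures over the whole run because, without a known safe policy, no learner can meet the constraint even in the first episode.

**Difficulties and assumptions.** The first difficulty is that a deterministic system can hide one safe path among $A^T$. We exclude this by bounding how sharply the dynamics can concentrate.

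**Assumption 1.** There are unknown probability measures $\nu_t$ on $\mathcal S_t$ and a known $C\ge1$ such that $P(\cdot\mid s,a)\le C\nu_{t+1}$ for all $t<T$, $s\in\mathcal S_t$ and $a$.

This holds for finite MDPs with $C\le|\mathcal S|$, and for block MDPs with $C$ at most the number of latent states. It also holds for arbitrary nonlinear dynamics on a bounded domain with bounded transition density, although $C$ can then be exponential in the dimension.

The second difficulty is generalization across states.

**Assumption 2.** Some valid $h\in\mathcal H$ has $U_h(s_1)\le\delta$.

**Remark 1.** Any policy, together with its true risk and value functions, is a valid certificate. So if $\mathcal H$ contains this triple for an optimal policy of the chance-constrained problem, then $V^\star$ is at least the optimal value. The other certificates may be arbitrarily wrong.

We write
$$\Gamma(x)=\exp\sqrt{2\ln A\,\ln(1/x)}=A^{\sqrt{2\log_A(1/x)}},\qquad \bar\delta=\max\{\delta,1/K\}.$$
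The notations $\widetilde O$ and $\widetilde\Theta$ hide polynomials in $A$, $C$, $T$, $\ln|\mathcal H|$ and $\ln(K/\Delta)$, where $\Delta\in(0,1)$ is the confidence parameter.

## 4 Characterizing Safety

We first treat a general cost $c_t\ge0$ whose sum over episode $k$, denoted $\mathrm{cost}_k$, is at most $1$. Each certificate makes a claim $W_h(s)\in[0,1]$, which is zero after step $T$. In this section, validity means
$$\mathbb E[c+W_h(s')\mid s,\pi_h(s)]\le W_h(s)\quad\text{for all }s.$$
Safety is the case $c_t=1-g_t$ and $W_h=U_h$.

If the agent follows one certificate, a failure may refute only that certificate. If it follows a plurality, the group that agrees with all its actions can shrink by a factor $A$ per step. We therefore form a new coalition at every step. When no large coalition can match the claims of the previous one, we lower the required size by a factor of about $A$.

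The key point is that the $i$-th lowering is needed with frequency only about $A^{-i}$. Thus $\ell$ lowerings occur with frequency about $A^{-\ell^2/2}$, while they slow learning by a factor $A^\ell$. Setting the former equal to $\delta$ makes the latter $\Gamma(\delta)$.

### 4.1 Risk Bounds by Voting

Fix $\varepsilon,\zeta\in[1/K,1]$. Let $\ell\ge0$ be the least integer with $A^{-\ell(\ell+1)/2}\le\zeta$. Minimality gives $A^\ell\le A\Gamma(\zeta)$. Set
$$\rho=\frac{\varepsilon}{4T},\quad J=\Big\lceil\log_2\frac{4TA^\ell}{\rho}\Big\rceil,\quad b=8(\ell+1)ACT,\quad \kappa=\frac1{\ell+2},$$
$$\theta_i=\frac{\rho}{8bJT}\Big(\frac{1-\kappa}{A}\Big)^i,\quad \eta=\frac{\kappa\theta_\ell}{2},\quad L=\ln\frac{|\mathcal H|K\big(T+(\ell+1)J\big)}{\Delta},$$
and let $\mathcal Y=\{2^{-1},\dots,2^{-J}\}$.

The learner works in *rounds*. A round starts with $N$ *alive* certificates, and a set $Q$ of them has mass $p(Q)=|Q|/N$. Each certificate has a *price* $\alpha_h\ge0$, which inflates its claim to
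$$\widetilde W_h(s)=\min\{1,\ e^{\alpha_h}(W_h(s)+\rho\zeta)\}.$$
We keep $\widetilde W_h=0$ after step $T$. Write $S_Q(s)=N^{-1}\sum_{h\in Q}\widetilde W_h(s)$.

A *coalition* at $s$ is a set of alive certificates that recommend the same action there. For each level $i\in\{0,\dots,\ell\}$, define the pooled claim and the optimism of $h$ by
$$\Phi_i(s)=\min\Big\{1,\ \min_{\substack{Q\text{ a coalition at }s\\ p(Q)>\theta_i}}\frac{S_Q(s)}{p(Q)-\theta_i}\Big\},\qquad x_{h,i}(s)=\Big(1-\frac{\widetilde W_h(s)}{\Phi_i(s)}\Big)_+.\tag{2}$$

**Lemma 1.** *For every $s\in\mathcal S$ and every level $i$:*

*(a) $N^{-1}\sum_{h\text{ alive}}x_{h,i}(s)\le A\theta_i$.*

*(b) Every alive set $Q$ with $p(Q)>A\theta_i$ satisfies $\Phi_i(s)\le S_Q(s)/(p(Q)-A\theta_i)$.*

*(c) If $\Phi_i(s)<1$, every member of a minimizing coalition has $\widetilde W_h(s)\le\Phi_i(s)$.*

### 4.2 Eliminating and Pricing Certificates

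Algorithm 1 keeps two kinds of statistics. The statistic $X$ detects false claims. The statistic $Z$ detects certificates that are too often more optimistic than the pool. Such a certificate may still be valid, so we raise its price instead of eliminating it.

**Algorithm 1: Vote($w$), for a target $w\ge0$.**

1. Declare alive the certificates with $W_h(s_1)\le w$.
2. Halt if none is alive. Otherwise start a round: let $N$ be the number alive, and set all $\alpha_h$, $X_{h,t}$, $Z_{h,i,y}$ and $q_{h,i,y}$ to zero.
3. Play an episode, starting at level $i=0$. For $t=1,\dots,T$:
   - Put $\varphi_t=\Phi_i(s_t)$. If $\varphi_t=1$, finish the episode with a fixed action and go to line 4.
   - Otherwise this is a *voting step*. Take a minimizing coalition $Q$ in (2) and play its action.
   - Put $u=\eta/(p(Q)-A\theta_{i+1})$. For each $h\in Q$, add to $X_{h,t}$ the amount
   $$u\big[c_t+\widetilde W_h(s_{t+1})-(1+2u)\widetilde W_h(s_t)\big].$$
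   - If $t<T$, then for each $h\in Q$ and $y\in\mathcal Y$, add to $Z_{h,i,y}$ the amount
   $$\frac{\theta_i}{p(Q)}\Big[\mathbf 1\{x_{h,i}(s_{t+1})\ge y\}-\frac{2b\theta_i}{y}\Big].$$
   - If $t<T$, put $\bar x_t=|Q|^{-1}\sum_{h\in Q}x_{h,i}(s_{t+1})$. If $\bar x_t>\rho$ and $i<\ell$, increase $i$ by one.
4. Eliminate each $h$ with some $X_{h,t}>L$. Each counter $Z_{h,i,y}>L$ *fires*: reset it to zero and increase $q_{h,i,y}$ by one. Set $\alpha_h=\max_{i,y}yq_{h,i,y}/2$.
5. If fewer than $N/2$ certificates are alive, go to line 2. Otherwise go to line 3.

Prices and the alive set change only between episodes. Each episode therefore follows a fixed history-dependent policy.

For the analysis, let $\nu=C\sum_{t=2}^T\nu_t$. This measure has mass at most $CT$ and dominates every transition into $\mathcal S$. Call $h$ *$(i,y)$-heavy* in an episode if $\nu\{s:x_{h,i}(s)\ge y\}>b\theta_i/y$.

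**Lemma 2.** *With probability at least $1-\Delta$, both of the following hold.*

*(a) No valid certificate is eliminated.*

*(b) Whenever $Z_{h,i,y}$ fires, $h$ was $(i,y)$-heavy in some episode since that counter was last reset.*

Call this event $\mathcal E$. Raising one price or eliminating one certificate can only make the others more optimistic. Together with Lemma 1(a), this limits how many certificates are ever priced.

**Lemma 3.** *On $\mathcal E$, at the start of every episode, the alive certificates with $\alpha_h>0$ have mass at most $1/4$. Consequently $\varphi_1\le(w+\rho\zeta)/(1-\rho)$.*

### 4.3 Resulting Bound on the Cost

Let $E_i$ be the sum of $\bar x_t$ over the voting steps with $t<T$ taken at level $i$ in the first $n$ episodes of a round. Put $M=J(L+T)\big(1+2\ln\frac1{\rho\zeta}\big)$.

**Lemma 4.** *For every $i\le\ell$, we have $E_i\le\rho A^{-i(i+1)/2}n+2M/\theta_i$.*

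Only $E_\ell$ enters the cost, because at the other levels a large $\bar x_t$ is absorbed by moving to the next level.

**Lemma 5.** *There is $\Lambda=CA^2T^4\ln^2(2|\mathcal H|/\Delta)\,\mathrm{polylog}(ATK)\ge1$, independent of $w,\varepsilon,\zeta$, with the following property. On $\mathcal E$, for every $n\le K$ up to the halting time,*
$$\sum_{k=1}^n\mathrm{cost}_k\le(1+\varepsilon)wn+\varepsilon\zeta n+\frac{\Lambda\Gamma(\zeta)}{\varepsilon}.$$
*Moreover, on $\mathcal E$, Vote($w$) halts only if every valid certificate has $W_h(s_1)>w$.*

### 4.4 Long-term Safety Guarantee

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\Gamma=\Gamma(\bar\delta)$. Run Vote($\delta$) with $c_t=1-g_t$, $W_h=U_h$, $\zeta=\bar\delta$ and $\varepsilon=\min\{1,\sqrt{\Lambda\Gamma/(\bar\delta K)}\}$. With probability at least $1-\Delta$,*
$$\mathrm{Fail}\le\delta K+3\sqrt{\Lambda\Gamma\delta K}+3\Lambda\Gamma.$$

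For $\delta=0$, the agent fails $\widetilde O\big(\exp\sqrt{2\ln A\ln K}\big)$ times, which grows more slowly than every power of $K$. For $\delta\ge K^{-1+c}$ with fixed $c>0$, and the other parameters fixed, it fails at most $(1+o(1))\delta K$ times. All proofs are in Appendix A.

## 5 CertVote Algorithm

We now add reward. Let $z_k=1-T^{-1}\sum_tr_{k,t}$ and $z^\star=1-V^\star/T$, so that $\mathrm{Reg}=T\sum_k(z_k-z^\star)$. For a Lagrange multiplier $\lambda>0$, apply Section 4 to
$$c_t=\frac{(1-r_t)/T+\lambda(1-g_t)}{1+\lambda},\qquad W_h(s)=\frac{(T-t+1-V_h(s))/T+\lambda U_h(s)}{1+\lambda}.\tag{3}$$
A certificate satisfying (1) is valid for this cost. Fix $\gamma\in[1/K,1]$. A search over the target removes the need to know $z^\star$.

**Lemma 6.** *For each fixed $\lambda$, there is a learner such that, with probability at least $1-\Delta$, for all $n\le K$,*
$$\sum_{k=1}^n(z_k+\lambda f_k)\le(1+\gamma)n(z^\star+\lambda\delta)+(1+\lambda)G,\qquad G=\widetilde O\big(\Gamma(1/K)/\gamma\big).$$

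The multiplier must respond to failures, but a separate learner for each of its values would cost too much. We use one learner for a whole interval of multipliers. Whenever this performs poorly, its recorded policies turn out to be good enough for a quarter of the interval.

**Lemma 7.** *For each $\underline\lambda>0$, there is a learner that receives any $\lambda_k\in[\underline\lambda,2\underline\lambda]$ before its $k$-th episode, chosen from the past, and has the following guarantee. With probability at least $1-\Delta$, for all $n\le K$,*
$$\sum_{k=1}^n\big[z_k+\lambda_kf_k-(1+\gamma)^3(z^\star+\lambda_k\delta)\big]\le(1+\underline\lambda)G'.$$
*Here $G'=\widetilde O(\Gamma(1/K)/\gamma)$ is a positive integer independent of $\underline\lambda$.*

Both learners are constructed in their proofs. The full algorithm moves along a ladder of multipliers.

**Algorithm 2: CertVote($\gamma$).**

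1. Put $m=\lceil1/\gamma\rceil$ and $\delta'=(1+\gamma)^4\delta$. Rung $j\ge0$ has multiplier $\lambda^{(j)}=2^{j/m}/K$ and belongs to group $\lfloor j/m\rfloor$.
2. Give group $r$ its own learner from Lemma 7, with $\underline\lambda=2^r/K$ and confidence parameter $\Delta/K$. Give each rung $j\ge1$ a balance of zero.
3. In each episode, select the highest rung $j\ge1$ whose balance exceeds $\delta'$, and subtract $\delta'$ from that balance. If there is none, select $j=0$.
4. Play the learner of that rung's group with multiplier $\lambda^{(j)}$.
5. The first $3G'$ failures of each group are *free*. Every later failure at rung $j$ adds $1$ to the balance of rung $j+1$.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\Delta$, CertVote($\gamma$) satisfies*
$$\mathrm{Fail}\le(1+15\gamma)\delta K+\widetilde O\Big(\frac{\Gamma(1/K)}{\gamma}\Big),\qquad \mathrm{Reg}\le7T\gamma K+\widetilde O\Big(\frac{\Gamma(1/K)}{\gamma}\Big).$$

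No strict feasibility is required, so the theorem includes $\delta=0$.

## 6 Lower Bounds

The factor $\Gamma$ is necessary, even if the agent knows the dynamics and only the safety of the last action is unknown.

**Theorem 3.** *Let $K\ge A^2$, $\delta\in[0,1/2]$ and $\Gamma=\Gamma(\bar\delta)$. There is a family of instances with a common class $\mathcal H$, satisfying Assumptions 1 and 2 with $C=3$, $T\le2+\sqrt{2\log_AK}$ and $|\mathcal H|\le AK$, such that every algorithm has, on one of them,*
$$\mathbb E[\mathrm{Fail}]\ge\delta K+\frac{\sqrt{\delta K\Gamma}+\Gamma}{64A^{5/2}}.$$

On this family, Theorems 1 and 3 differ by a factor polynomial in $A$ and $\ln K$. The next result shows that avoiding failures costs reward.

**Theorem 4.** *Let $\delta\in[0,1/2]$ and $1\le F\le K$. There is a family of instances with a common class $\mathcal H$, satisfying Assumptions 1 and 2 with $C=T=2$ and $|\mathcal H|\le4F$, with the following property. Every algorithm with $\mathbb E[\mathrm{Fail}]\le\delta K+F$ on all of them has $\mathbb E[\mathrm{Reg}]\ge K/(12F)-1/2$ on one of them.*

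**Corollary 1.** *Let $\delta\le1/2$, and consider problems in which $A$, $C$, $T$ and $\ln|\mathcal H|$ are $K^{o(1)}$. Up to factors $K^{o(1)}$, expected excess failures $F$ and expected regret $R$ can be guaranteed together if and only if*
$$F\ge1+\sqrt{\delta K},\qquad R\ge\sqrt K,\qquad FR\ge K.$$

**Remark 2.** Coverability (Xie et al. 2023) bounds occupancy measures instead of transitions. Its coefficient is $\max_t\sum_{s\in\mathcal S_t,a}\max_\pi\Pr_\pi\{s_t=s,a_t=a\}$. It cannot replace Assumption 1: Appendix A.9 gives instances with coefficient at most $3$, $\delta=0$ and $T=O(\log K)$ that force $\Omega(\sqrt K)$ failures.

## 7 Conclusion

We determined how many failures are needed to learn long-term safety from binary feedback, and how that number trades off against reward.

The results are statistical. CertVote enumerates $\mathcal H$, and we have not optimized its polynomial factors. Its guarantees concern totals over the run, so individual episodes may exceed the risk level. An implementation through an optimization oracle and an extension to continuous actions remain open.

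## References

- Allen-Zhu, Z.; Bubeck, S.; Li, Y. 2018. Make the minority great again: first-order regret bound for contextual bandits. *ICML*.
- Amani, S.; Thrampoulidis, C.; Yang, L. 2021. Safe reinforcement learning with linear function approximation. *ICML*.
- Ames, A.; et al. 2019. Control barrier functions: theory and applications. *ECC*.
- Auer, P.; Cesa-Bianchi, N.; Freund, Y.; Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bennett, A.; Misra, D.; Kallus, N. 2023. Provable safe reinforcement learning with binary feedback. *AISTATS*.
- Bertsekas, D. 1988. The auction algorithm. *Ann. Oper. Res.*
- Bura, A.; et al. 2022. DOPE: doubly optimistic and pessimistic exploration for safe reinforcement learning. *NeurIPS*.
- Cao, Z.; Wu, T.; Cui, W.; Ong, L.; Xue, B. 2026. Anytime-valid runtime monitoring of learned barrier certificates. arXiv:2610.27726.
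- Castellano, A.; Min, H.; Bazerque, J.; Mallada, E. 2023. Learning to act safely with limited exposure and almost sure certainty. *IEEE Trans. Autom. Control*.
- Foster, D.; Krishnamurthy, A. 2021. Efficient first-order contextual bandits. *NeurIPS*.
- Freund, Y.; Schapire, R.; Singer, Y.; Warmuth, M. 1997. Using and combining predictors that specialize. *STOC*.
- Helmbold, D.; Littlestone, N.; Long, P. 2000. Apple tasting. *Inf. Comput.*
- Kitamura, T.; et al. 2025. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. *NeurIPS*.
- Li, G. 2026. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772.
- Littlestone, N. 1988. Learning quickly when irrelevant attributes abound. *Mach. Learn.*
- Luo, Y.; Ma, T. 2021. Learning barrier certificates. *NeurIPS*.
- Mhammedi, Z.; Foster, D.; Rakhlin, A. 2024. The power of resets in online reinforcement learning. arXiv:2404.15417.
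- Neely, M. 2010. *Stochastic Network Optimization with Application to Communication and Queueing Systems*.
- Prajna, S.; Jadbabaie, A.; Pappas, G. 2007. A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Trans. Autom. Control*.
- Shi, M.; Liang, Y.; Shroff, N. 2023. A near-optimal algorithm for safe reinforcement learning under instantaneous hard constraints. *ICML*.
- Wachi, A.; Hashimoto, W.; Hashimoto, K. 2024. Long-term safe reinforcement learning with binary feedback. *AAAI*.
- Wang, K.; Zhou, K.; Wu, R.; Kallus, N.; Sun, W. 2023. The benefits of being distributional: small-loss bounds for reinforcement learning. *NeurIPS*.
- Wei, H.; Liu, X.; Ying, L. 2024. Safe reinforcement learning with instantaneous constraints: the role of aggressive exploration. *AAAI*.
- Xie, T.; Foster, D.; Bai, Y.; Jiang, N.; Kakade, S. 2023. The role of coverage in online reinforcement learning. *ICLR*.
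- Xie, T.; Jiang, N. 2021. Batch value-function approximation with only realizability. *ICML*.
- Xiong, N.; Du, Y.; Huang, L. 2023. Provably safe reinforcement learning with step-wise violation constraints. *NeurIPS*.
- Yu, K.; Wei, H.; Lee, D. 2026. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927.

## A Proofs

### A.1 Preliminary Lemma

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

**Lemma 8.** *Let $Y_k\in[0,1]$ be adapted, with conditional means $\mu_k$, and let $\gamma\in(0,1]$. Each of the following holds for all $n$ with probability at least $1-\Delta$:*
$$\sum_{k\le n}Y_k\le(1+\gamma)\sum_{k\le n}\mu_k+\frac{\ln(1/\Delta)}\gamma,\qquad \sum_{k\le n}\mu_k\le(1+\gamma)\Big(\sum_{k\le n}Y_k+\frac{\ln(1/\Delta)}\gamma\Big).$$

*Proof.* By convexity, the conditional mean of $e^{\pm\gamma Y_k}$ is at most $\exp((e^{\pm\gamma}-1)\mu_k)$. Use $e^\gamma-1\le\gamma(1+\gamma)$ and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$, and apply Ville's inequality. ∎

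All concentration arguments below condition on the past. They therefore remain valid when episodes of different learners are interleaved.

### A.2 Proof of Lemma 1

(a) Fix an action. Let $Q$ consist of the alive certificates that recommend it and have $\widetilde W_h(s)<\Phi_i(s)$. Their contribution to the sum is $p(Q)-S_Q(s)/\Phi_i(s)$. This is at most $\theta_i$: trivially if $p(Q)\le\theta_i$, and by (2) otherwise. Sum over the $A$ actions.

(b) We have $p(Q)-S_Q(s)/\Phi_i(s)\le N^{-1}\sum_{h\in Q}x_{h,i}(s)\le A\theta_i$. Rearrange.

(c) Suppose a member $h$ of a minimizer $Q$ has $\widetilde W_h(s)>\Phi_i(s)$. Then $Q'=Q\setminus\{h\}$ satisfies $0\le S_{Q'}(s)<\Phi_i(s)(p(Q')-\theta_i)$. So $Q'$ is admissible in (2) and has a smaller ratio, a contradiction. ∎

### A.3 Proof of Lemma 2

(a) Consider a voting step whose coalition contains a valid $h$. Since
$$p(Q)-A\theta_{i+1}=p(Q)-(1-\kappa)\theta_i>\kappa\theta_i\ge2\eta,$$
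we have $u<1/2$. Let $Y=c_t+\widetilde W_h(s_{t+1})\in[0,2]$.

By Lemma 1(c), $\widetilde W_h(s_t)<1$, so this claim is not truncated. The action played is $\pi_h(s_t)$. Hence, conditionally on the past,
$$\mathbb EY\le e^{\alpha_h}\mathbb E[c_t+W_h(s_{t+1})+\rho\zeta]\le\widetilde W_h(s_t).$$
As $uY\le1$, we have $e^{uY}\le1+uY+u^2Y^2\le1+u(1+2u)Y$. The exponential of the increment of $X_{h,t}$ therefore has conditional mean at most $1$.

By Ville's inequality, the increments from a fixed starting episode ever sum to more than $L$ with probability at most $e^{-L}$. There are at most $|\mathcal H|TK$ choices of $h$, $t$ and the starting episode.

(b) Fix $h,i,y$ and a starting episode. Sum the increments of $Z_{h,i,y}$ from that episode on, stopping before the first episode in which $h$ is $(i,y)$-heavy. This is a stopping rule, because heaviness is determined before the episode starts.

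Until then, the indicator $I$ in the increment has conditional mean at most $b\theta_i/y$, by Assumption 1. With $v=\theta_i/p(Q)<1$,
$$\mathbb Ee^{vI}\le\exp\big((e^v-1)b\theta_i/y\big)\le\exp(2vb\theta_i/y).$$
So the stopped sum ever exceeds $L$ with probability at most $e^{-L}$. There are at most $|\mathcal H|(\ell+1)JK$ choices. A union bound over both parts gives $\Delta$. ∎

### A.4 Proof of Lemma 3

Within a round, prices only increase and the alive set only shrinks. Hence each $\Phi_i(s)$ is nondecreasing over the round.

Let $h$ be alive with $\alpha_h>0$. Choose $(i,y)$ with $\alpha_h=yq/2$, where $q=q_{h,i,y}\ge1$. By Lemma 2(b), $h$ was $(i,y)$-heavy in some episode of the window that ended with the $q$-th firing. Its price in that episode was at least $y(q-1)/2$. Since then, $\widetilde W_h$ has grown by a factor of at most $e^{y/2}$, and $\Phi_i$ has not decreased.

At every state where $x_{h,i}\ge y$ held then, we therefore now have
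$$\widetilde W_h/\Phi_i\le e^{y/2}(1-y)\le\frac{1-y}{1-y/2}\le1-\frac y2.$$
These states have $\nu$-measure greater than $b\theta_i/y$. So currently $\theta_i^{-1}\int x_{h,i}\,d\nu>b/2$.

On the other hand, Lemma 1(a) gives
$$\frac1N\sum_{h\text{ alive}}\sum_{i=0}^\ell\frac1{\theta_i}\int x_{h,i}\,d\nu\le(\ell+1)ACT=\frac b8.$$
Thus the alive certificates with positive price have mass at most $1/4$.

The alive set has mass at least $1/2$, so its unpriced part has mass at least $1/4$. Each member of that part has $\widetilde W_h(s_1)\le w+\rho\zeta$. Lemma 1(b) gives $\varphi_1\le(w+\rho\zeta)/(1-4A\theta_0)$, and $4A\theta_0\le\rho$. ∎

### A.5 Proof of Lemma 4

Fix $(h,i,y)$. In the episode of its $q$-th firing, the counter received a positive increment. So $\widetilde W_h(s)<1$ for some $s\in\mathcal S$, which forces $e^{\alpha_h}\rho\zeta<1$. In that episode $\alpha_h\ge y(q-1)/2$. The number $q$ of firings in a round therefore satisfies
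$$q\le1+\frac2y\ln\frac1{\rho\zeta}.$$

The counter starts every episode at most at $L$, and it gains at most $T$ during the episode. So the sum of all its increments, including those before resets, is at most
$$(q+1)(L+T)\le\frac{M}{Jy}.$$
Multiply by $y/(N\theta_i)$ and sum over $h$. This gives
$$\sum_{\text{steps}}\Big[\frac1{|Q|}\sum_{h\in Q}y\,\mathbf 1\{x_{h,i}(s_{t+1})\ge y\}-2b\theta_i\Big]\le\frac M{J\theta_i},$$
where the outer sum runs over the voting steps at level $i$ with $t<T$. Let $n_i$ be their number.

Every $x\in[0,1]$ satisfies $x\le2^{-J}+\sum_{y\in\mathcal Y}y\mathbf 1\{x\ge y\}$. Summing over $y$ yields
$$E_i\le(2^{-J}+2bJ\theta_i)n_i+\frac M{\theta_i}\le\frac{\rho A^{-i}}{2T}\,n_i+\frac M{\theta_i}.$$

Since $n_0\le Tn$, the claim holds for $i=0$. Every episode that reaches level $i\ge1$ contributes more than $\rho$ to $E_{i-1}$, so $n_i\le TE_{i-1}/\rho$. Hence
$$E_i\le\tfrac12A^{-i}E_{i-1}+M/\theta_i.$$
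The claim follows by induction, since $\theta_i\le\theta_{i-1}$. ∎

### A.6 Proofs of Lemma 5 and Theorem 1

*Proof of Lemma 5.* Consider a voting step at level $i$, and put $D=p(Q)-A\theta_{i+1}$. Let $\xi_t$ be the sum over $h\in Q$ of the increments of $X_{h,t}$, divided by $\eta N$. Since
$$\frac{1+2u}D\le\frac1{D-2\eta}\le\frac1{p(Q)-\theta_i}$$
and $p(Q)\ge D$, we have
$$\xi_t\ge c_t+\frac{S_Q(s_{t+1})}D-\varphi_t.$$

Suppose $t<T$. If the level increases, Lemma 1(b) gives $S_Q(s_{t+1})/D\ge\varphi_{t+1}$. If it does not, the inequality $\widetilde W_h\ge(1-x_{h,i})\Phi_i$ gives
$$\frac{S_Q(s_{t+1})}D\ge\frac{S_Q(s_{t+1})}{p(Q)}\ge(1-\bar x_t)\varphi_{t+1},$$
and in this case either $\bar x_t\le\rho$ or $i=\ell$. Put $\varphi_{T+1}=\bar x_T=0$. Since $\varphi_{t+1}\le1$, in all cases
$$c_t+(1-\rho)\varphi_{t+1}-\varphi_t\le\xi_t+\bar x_t\mathbf 1\{i=\ell\}.\tag{4}$$

Let $\tau$ be the first step with $\varphi_\tau=1$, or $T+1$ if there is none. In both cases $\varphi_\tau\ge\sum_{t\ge\tau}c_t$. Multiply (4) by $(1-\rho)^{t-1}$ and sum over $t<\tau$. The left side telescopes and is at least $(1-\rho)^T\mathrm{cost}_k-\varphi_1$.

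Now sum over the first $n$ episodes of a round. Each $X_{h,t}$ gains at most $1$ per episode and stops changing once it exceeds $L$. So, for each $t$, the values $\xi_t$ sum to at most $(L+1)/\eta$. Lemmas 3 and 4 and the choice of $\ell$ give
$$(1-\rho)^T\sum_{k\le n}\mathrm{cost}_k\le\frac{n(w+\rho\zeta)}{1-\rho}+\frac{T(L+1)}\eta+\rho\zeta n+\frac{2M}{\theta_\ell}.$$
Since $(1-\rho)^{-(T+1)}\le(1-\varepsilon/2)^{-1}\le1+\varepsilon\le2$,
$$\sum_{k\le n}\mathrm{cost}_k\le(1+\varepsilon)wn+\varepsilon\zeta n+\frac{4T(L+1)(\ell+2)+4M}{\theta_\ell}.$$

We have $(1-\kappa)^\ell\ge1/e$ and $A^\ell\le A\Gamma(\zeta)$, so
$$1/\theta_\ell=O\big((\ell+1)JCA^2T^3\,\Gamma(\zeta)/\varepsilon\big).$$
There are at most $1+\log_2|\mathcal H|$ rounds. Summing over them proves the cost bound. The statement on halting follows from Lemma 2(a). ∎

*Proof of Theorem 1.* On $\mathcal E$ the algorithm never halts, by Assumption 2. Lemma 5 gives $\mathrm{Fail}-\delta K\le2\varepsilon\bar\delta K+\Lambda\Gamma/\varepsilon$.

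If $\varepsilon<1$, this equals $3\sqrt{\Lambda\Gamma\bar\delta K}$, which is at most $3\sqrt{\Lambda\Gamma\delta K}+3\Lambda\Gamma$. If $\varepsilon=1$, then $\bar\delta K\le\Lambda\Gamma$, and the bound is at most $3\Lambda\Gamma$. ∎

### A.7 Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Use the cost (3), and let $W^\star$ be the least $W_h(s_1)$ among valid certificates. Averaging over the distribution that defines $V^\star$ gives $W^\star\le(z^\star+\lambda\delta)/(1+\lambda)$. Every run of Vote below uses $\varepsilon=\gamma$, $\zeta=1/K$ and confidence parameter $\Delta/K$. At most $K$ runs play an episode, so Lemma 5 holds for all runs with probability at least $1-\Delta$.

Epoch $j=0,1,\dots$ lasts $2^j$ episodes and starts with a number $l_j$, where $l_0=0$. In epoch $j$, run Vote with the targets $l_j+2^i/K$ for $i=0,1,\dots$, moving to the next target at each halt. Let $l_{j+1}$ be the last target that halted, or $l_j$ if none did. Put $d_j=l_{j+1}-l_j\ge0$.

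By Lemma 5, $l_{j+1}\le W^\star\le1$. So there are $O(\log^2K)$ runs in total. Every target in epoch $j$ is at most $l_{j+1}+d_j+1/K$.

Stop after $n$ episodes, and define these quantities for the last, truncated epoch in the same way. Let $n_j$ be the number of episodes played in epoch $j$. Since $l_{j+1}\le W^\star-\sum_{j'>j}d_{j'}$, the targets of the $n$ episodes sum to at most
$$nW^\star+1+\sum_jd_j\Big(n_j-\sum_{j'<j}n_{j'}\Big)\le nW^\star+1+\sum_jd_j\le nW^\star+2.$$
Sum Lemma 5 over the runs and multiply by $1+\lambda$. ∎

*Proof of Lemma 7.* Let $\beta(\lambda)=(1+\gamma)(z^\star+\lambda\delta)$. The learner does not know $\beta$, but it knows the slope $(1+\gamma)\delta$. We apply Lemmas 6 and 8 at most $6K$ times, each with confidence parameter $\Delta/(6K)$. Increase $G$ if necessary so that $G\ge\ln(6K/\Delta)/\gamma\ge1$, and put $\bar G=(1+2\underline\lambda)G$.

*The learner.* It keeps an active interval, initially $[\underline\lambda,2\underline\lambda]$. Every multiplier removed from this interval has a stored policy, which is played whenever that multiplier is requested.

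A *stage* has a fixed active interval $[\lambda^-,\lambda^+]$, with width $d$ and midpoint $\bar\lambda$. Requests in this interval are served by a fresh learner from Lemma 6 with multiplier $\bar\lambda$. For the episodes it serves, put
$$\omega_k^1=(\lambda_k-\lambda^-)/d,\qquad\omega_k^0=1-\omega_k^1.$$
For $i\in\{0,1\}$, define the affine function $R_i$ and its slope $\sigma_i$ by
$$R_i(\lambda)=\sum_k\omega_k^i[z_k+\lambda f_k-\beta(\lambda)],\qquad \sigma_i=\sum_k\omega_k^i[f_k-(1+\gamma)\delta].$$
The slopes are observable. The stage ends once $d\max_i|\sigma_i|\ge16\bar G$.

*Loss in a stage.* The sum of $z_k+\lambda_kf_k-\beta(\lambda_k)$ over the served episodes equals
$$R_0(\lambda^-)+R_1(\lambda^+)=R_0(\bar\lambda)+R_1(\bar\lambda)+\tfrac d2(\sigma_1-\sigma_0).$$
Lemma 6 gives $R_0(\bar\lambda)+R_1(\bar\lambda)\le\bar G$. One episode changes $d|\sigma_i|$ by at most $2d\le\bar G$. So the sum is at most $18\bar G$ at every time in the stage.

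*End of a stage.* Let $v$ be the average of $z_k+\bar\lambda f_k$ over the $n'$ served episodes. Put
$$\chi_i=\sum_k\omega_k^i(z_k+\bar\lambda f_k-v).$$
These numbers are observable, and $\chi_0+\chi_1=0$. Lemma 6 gives $n'(v-\beta(\bar\lambda))\le\bar G$, and $0\le\sum_k\omega_k^i\le n'$. Therefore
$$R_i(\lambda)\le\chi_i+\sigma_i(\lambda-\bar\lambda)+\bar G.$$

We claim that for some $i$, the inequality $\chi_i+\sigma_i(\lambda-\bar\lambda)\le-2\bar G$ holds throughout the left or the right quarter of the interval. Take $i$ with $d|\sigma_i|\ge16\bar G$. If $\chi_i\le2\bar G$, use the quarter on which $\sigma_i(\lambda-\bar\lambda)\le-4\bar G$. Otherwise $\chi_{1-i}<-2\bar G$, and the other index works on a whole half.

The learner removes this quarter. For it, the learner stores the mixture of the served episodes' policies, with weights proportional to $\omega_k^i$. On this quarter $R_i\le-\bar G$, so in particular the weights are not all zero.

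Let $\mu_k(\lambda)$ be the expected value of $z+\lambda f$ under the policy of episode $k$. Apply the second inequality of Lemma 8 to $\omega_k^iz_k$ and to $\omega_k^if_k$, for both values of $i$. For every $\lambda$ in the removed quarter, this gives
$$\sum_k\omega_k^i\mu_k(\lambda)\le(1+\gamma)\Big(\sum_k\omega_k^i(z_k+\lambda f_k)+\bar G\Big)\le(1+\gamma)\beta(\lambda)\sum_k\omega_k^i.$$
So the stored policy has $\mathbb E[z+\lambda f]\le(1+\gamma)\beta(\lambda)$ there.

*Total.* A stage can end only if $2Kd\ge16\bar G\ge32\underline\lambda$. The width starts at $\underline\lambda$ and shrinks by a factor $3/4$ per stage, so there are $O(\log K)$ stages.

On the episodes that use stored policies, apply the first inequality of Lemma 8 to $(z_k+\lambda_kf_k)/(1+2\underline\lambda)$. The sum of $z_k+\lambda_kf_k$ over those episodes is at most $(1+\gamma)^2\sum_k\beta(\lambda_k)+\bar G$. Adding the stage losses proves the lemma with $G'=O(G\log K)$. ∎

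### A.8 Proof of Theorem 2

At most $K$ groups are used, so Lemma 7 holds for all of them with probability at least $1-\Delta$.

Let $n_j$ be the number of episodes at rung $j$, and let $u_j$ be the number of its failures that are not free. The balance of rung $j+1$ is $u_j-\delta'n_{j+1}$. It is never negative, and it increases only when it is at most $\delta'$. Hence
$$\delta'n_{j+1}\le u_j\le\delta'n_{j+1}+\delta'+1.\tag{5}$$
Since $2^{1/m}\le1+\gamma$, the left inequality gives
$$(1+\gamma)^3\delta\,\lambda^{(j+1)}n_{j+1}\le\lambda^{(j)}u_j.$$
For rung $0$, we have $(1+\gamma)^3\delta\,\lambda^{(0)}n_0\le8$.

The groups used are $0,\dots,r^\star$ for some $r^\star\le K$. Each group $r<r^\star$ has had all of its $3G'$ free failures, at multipliers of at least $2^r/K$. Summing Lemma 7 over the groups and using the preceding bounds gives
$$\begin{aligned}\sum_{k=1}^K\big[z_k-(1+\gamma)^3z^\star\big]&\le\sum_{r\le r^\star}\Big(1+\frac{2^r}K\Big)G'-\sum_{r<r^\star}\frac{3G'2^r}K+8\\&\le\Big(r^\star+3-\frac{2^{r^\star}}K\Big)G'+8.\end{aligned}\tag{6}$$
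The left side is at least $-8K$. So $2^{r^\star}\le20K^2$, and $r^\star=O(\log K)$.

As $(1+\gamma)^3\le1+7\gamma$, inequality (6) gives the regret bound. Finally, (5) and $\delta'\le16$ give
$$\mathrm{Fail}\le3G'(r^\star+1)+\sum_{j<m(r^\star+1)}u_j\le\delta'K+(3G'+17m)(r^\star+1).$$
Use $\delta'\le(1+15\gamma)\delta$ and $m\le2/\gamma$. ∎

### A.9 Proofs of Theorem 3 and Remark 2

**Construction.** Fix $q\in[1/K,1]$ and $\delta_0\in[0,1/2]$. Let $n\ge0$ be the largest integer with $A^{-n(n+1)/2}\ge q$. Take an $A$-ary tree of depth $n$, and let $T=n+2$. All rewards are zero.

- Step 1 is unsafe with probability $\delta_0$, whatever the action. If it is safe, the agent enters the root with probability $qA^{n(n+1)/2}$. Otherwise it enters a safe absorbing sink.
- At depth $d-1<n$, each action is safe. It leads to the corresponding child with probability $A^{-d}$, and otherwise to the sink.
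- At depth $n$, the agent takes a final action. Call the $N=A^{n+1}$ pairs of a leaf and an action *arms*. Only the safety of the arms is unknown.

Assumption 1 holds with $C=3$: let $\nu_t$ put mass $1/3$ on the sink, $1/3$ on the failed state, and $1/3$ uniformly on the tree nodes of layer $t$.

The choice of $n$ gives $n\le\sqrt{2\log_A(1/q)}<n+3/2$. Hence
$$\Gamma(q)/\sqrt A\le N\le A\Gamma(1/K)\le AK,$$
where the last step uses $K\ge A^2$.

In instance $j$, arm $j$ will be the safest. Certificate $j$ steers toward arm $j$. At $s_1$ and along this path, it claims its true risk in instance $j$. It claims risk $1$ at the other tree nodes, risk $0$ in the sink, and value $0$ everywhere. It is valid in instance $j$.

We may fix the algorithm's random seed. Each episode then has an intended arm, determined by the past. That arm is pulled with probability $(1-\delta_0)q$, and the coins that decide this can be drawn independently of $j$ and of the actions.

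**Case $\delta K<\Gamma$.** Take $\delta_0=\delta$ and $q=\Gamma/K$. Arm $j$ is always safe and the other arms are always unsafe. Certificate $j$ has risk $\delta$.

Write $\Gamma=A^x$. If $x\ge2$, then $2\log_A(1/q)\ge x^2-2x\ge(x-2)^2$. So $\Gamma(q)\ge\Gamma/A^2$, which also holds trivially if $x<2$. Thus $N\ge\Gamma/A^{5/2}$.

The number $B$ of pulls is binomial with mean at least $\Gamma/2$. Put $N'=\lfloor N/2\rfloor$ and draw $j$ uniformly. Given the coins, the sequence of arms is fixed until $j$ is found. So the first $\min\{B,N'\}$ pulls all fail with probability at least $1/2$. Also,
$$\mathbb E\min\{B,N'\}\ge N'\,\mathbb E\big[1-(1-1/N')^B\big]\ge N'\big(1-e^{-\mathbb EB/N'}\big)\ge\tfrac12\min\{N',\mathbb EB\}.$$
On average over $j$, therefore,
$$\mathbb E[\mathrm{Fail}]-\delta K\ge\tfrac14\min\{N',\mathbb EB\}\ge\frac\Gamma{12A^{5/2}}.\tag{7}$$
This suffices because $\sqrt{\delta K\Gamma}\le\Gamma$.

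**Case $\delta K\ge\Gamma$.** Here $\bar\delta=\delta$. Take $\delta_0=0$ and $q=2\delta$. Then $\Gamma(q)\ge\Gamma/A^{\sqrt2}$, so $N\ge\Gamma/A^2$. Arm $j$ is unsafe with probability $1/2$, and the others with probability $1/2+\xi$, where
$$\xi=\tfrac18\min\{1,\sqrt{N/(qK)}\}.$$
Certificate $j$ again has risk $\delta$.

Let $K_j$ count the episodes whose intended arm is $j$. Let $P_0$ be the law of the interaction when every arm is unsafe with probability $1/2+\xi$. The chain rule gives $\mathrm{KL}(P_0\|P_j)\le4\xi^2q\,\mathbb E_0K_j$. By Pinsker's and Jensen's inequalities,
$$\frac1N\sum_j\frac{\mathbb E_jK_j}K\le\frac1N+\sqrt{\frac{2\xi^2qK}N}\le\frac34.$$
Hence, for some $j$,
$$\mathbb E_j[\mathrm{Fail}]-\delta K\ge\frac{qK\xi}4=\frac1{32}\min\{qK,\sqrt{NqK}\}\ge\frac{\sqrt{\delta K\Gamma}}{32A}.$$
This suffices because $\Gamma\le\sqrt{\delta K\Gamma}$. ∎

*Proof of Remark 2.* Let $K=N^2$, where $N\ge2$ is a power of two. Take a binary tree with deterministic transitions and $N$ arms, exactly one of which is safe. The agent enters the root with probability $1/N$, and the sink otherwise.

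In each layer, the tree contributes at most $1$ to the coverability coefficient, and the sink at most $2$. The first inequality of (7) applies with $\mathbb EB=N$. It gives at least $\sqrt K/8$ expected failures. ∎

### A.10 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Let $N=\lceil2F\rceil\le3F$. Step 1 is unsafe with probability $\delta$, whatever the action. Otherwise it leads to a uniformly random one of $N$ states.

In those states, the action *stay* is safe and earns $0$. In instance $j\in\{1,\dots,N\}$, the action *go* is safe and earns $1$ at state $j$. At the other states it is unsafe and earns $0$. In instance $0$, it is unsafe and earns $0$ everywhere.

Certificate $j$ plays *go* only at state $j$, and it claims its true risk and value in instance $j$. Certificate $0$ always stays. Both assumptions hold with $C=2$, and $V^\star=(1-\delta)/N$ in every instance $j\ge1$.

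In instance $0$, the expected number of uses of *go* equals $\mathbb E[\mathrm{Fail}]-\delta K\le F$. So there is a state $j$ at which *go* is ever tried with probability at most $F/N\le1/2$. Instances $0$ and $j$ agree until that first attempt, so the probability is the same in instance $j$.

The expected reward in instance $j$ is therefore at most $\frac12\big(1+(1-\delta)K/N\big)$. Hence
$$\mathbb E[\mathrm{Reg}]\ge\frac{(1-\delta)K}{2N}-\frac12\ge\frac K{12F}-\frac12.\qquad∎$$

*Proof of Corollary 1.* For sufficiency, apply Theorem 2 with $\Delta=1/K$ and $1/\gamma=\min\{F,\sqrt K\}$. The three conditions give $\gamma\delta K\le F$, $\gamma K\le R$ and $1/\gamma\le\min\{F,R\}$. Also $\Gamma(1/K)=K^{o(1)}$.

For necessity, Theorem 3 gives the first condition. For the second, every algorithm has expected regret $\Omega(\sqrt K)$ on one of two Bernoulli two-armed bandits (Auer et al. 2002). These are instances with $T=1$, two certificates and no unsafe action. The third condition follows from Theorem 4 when $F\le\sqrt K$, and from the second condition otherwise. ∎
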